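# Dissipative PDEs Have Mutually Singular Laws at Distinct Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction for a PDE surrogate relies on the state at test time resembling the states seen during calibration. Stiller, Schneider and Hüllermeier showed that this fails completely for the one-dimensional heat equation with one Gaussian initial distribution: the laws at any two times are mutually singular. We prove the same conclusion for semilinear parabolic equations in every dimension, including Navier–Stokes, and for every infinite-dimensional Gaussian, log-concave or Student initial distribution. No condition on the covariance is needed. For Gaussian data, smoothing is not needed either, and the result holds for nonlinear waves with arbitrarily weak damping. Under a mild extra condition, a single snapshot of a parabolic solution determines the elapsed time exactly. Finally, we show that every prediction method valid for unknown dynamics must return unbounded sets with probability at least its coverage level.

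## 1 Introduction

Surrogate models for time-dependent PDEs are calibrated on the observed part of a trajectory and then used beyond it. Conformal prediction (CP) can tolerate such a shift, either by weighting with a likelihood ratio [22] or by paying a total variation (TV) penalty [2]. Both remedies need the calibration and test distributions to overlap.

**Singularity in function space.** Let $\mathcal P_t$ be the law of the solution at time $t$. Stiller et al. [21, Theorem 4.1] consider the Dirichlet heat equation on $(0,1)$ with $\mathcal P_0=\mathcal N(0,(I-\Delta)^{-1})$ and prove

$$d_{\rm TV}(\mathcal P_t,\mathcal P_{t+\delta})=1\qquad\text{for all }t\ge0,\ \delta>0.\tag{1}$$

They leave open the general conditions under which this happens.

**Where existing arguments stop.** Their proof uses the Feldman–Hájek theorem, which requires both laws to be Gaussian. Nonlinear equations do not generally preserve Gaussianity. One can also separate rough initial data from smooth solutions, but this fails when the data are already very smooth or the equation does not smooth. We instead count the small balls needed to cover a fixed amount of probability. Dissipation reduces this count, and convexity of the initial law makes the reduction incompatible with any overlap.

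**Our contributions.**

1. We prove (1) for injective semiflows with compact derivative and all infinite-dimensional $\kappa$-concave initial laws. For Gaussian laws, the derivative need only be a strict contraction up to a compact operator. Both thresholds are sharp (Theorem 4.1).
2. Under a small-ball condition, we construct one measurable function that returns $t$ from $u_t$, simultaneously for all times (Theorem 4.3).
3. We deduce an impossibility result for all prediction methods (Theorem 4.4), and find the sharp exponent at which overlap disappears on a grid (Proposition 4.5).

## 2 Related work

**Singularity under PDE flows.** Coe and Tolomeo [9] prove that certain Gaussian measures become singular under the cubic Szegő flow, outside a countable set of times. De Suzzoni and Latocca [10] study obstructions to quasi-invariance for linear transport.

The closest nonlinear parabolic result is due to Nikov and Tolomeo [19]. They show that a Navier–Stokes law is singular to a heat-evolved Gaussian law at almost every time. They compare two equations, whereas we compare two times of one equation, and neither result contains the other. They also note that smoothing separates Gaussian data of finite Sobolev regularity from all later states. Together with backward uniqueness, that observation gives (1) for such data, and we do not claim this special case as new.

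**Covering arguments.** A map with compact derivative sends a small ball into boundedly many much smaller balls. Mallet-Paret [16] and Mañé [17] used this to bound the dimension of invariant sets, and Lemma A.5 is their covering step. Their argument iterates the map, which a partial overlap between two measures does not allow.

**Entropy of measures.** Vershik and Lifshits [23] study our covering numbers for Gaussian measures under the name mm-entropy. Dereich and Lifshits [11] study the related balls with random centers. We compare different probability levels using Borell's reverse hypercontractivity [8, 18] and the dilation inequality of Bobkov–Nazarov and Fradelizi [5, 12]. One counting step is a packing analogue of the Rogers–Shephard inequality [20].

**Limits of distribution-free inference.** Theorem 4.4 follows the indistinguishability arguments used for conditional coverage [1, 15].

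## 3 Background

### 3.1 Initial distributions

Let $\mathcal U$ be a separable real Banach space with closed balls $B(x,r)$. A Borel probability measure $\mu$ is **$\kappa$-concave**, for $-\infty<\kappa<0$, if

$$\mu(\lambda E+(1-\lambda)E')\ge\big(\lambda\mu(E)^\kappa+(1-\lambda)\mu(E')^\kappa\big)^{1/\kappa}$$

for all compact $E,E'$ of positive measure and all $\lambda\in(0,1)$. The value of $\kappa$ will not matter.

This class is preserved by continuous linear maps and contains all log-concave measures [6, 7]. Examples are Gaussian fields and convergent series with independent Laplace, logistic or uniform coefficients. Elliptical Student and Cauchy fields are also included. We call $\mu$ **infinite-dimensional** if no finite-dimensional affine subspace has full measure.

### 3.2 PDEs as semiflows

We allow finite-time blow-up. A semiflow has a lifetime $T:\mathcal U\to(0,\infty]$ with open sets $O_t=\{T>t\}$, and solution maps $S_t:O_t\to\mathcal U$ that are jointly continuous in time and state. They satisfy $S_0=\mathrm{id}$, $T(S_sx)=T(x)-s$ and $S_{t+s}=S_t\circ S_s$. It is an **injective $C^1$ semiflow** if every $S_t$ is injective and continuously Fréchet differentiable.

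For a bounded linear operator $R$, define

$$\chi(R)=\inf\{q>0:\ R(B(0,1))\text{ is covered by finitely many balls of radius }q\}.$$

Then $\chi(R)=0$ exactly when $R$ is compact, and $\chi(R+R')\le\|R\|$ for compact $R'$. Moreover, $\chi$ is continuous in the operator norm.

## 4 Singularity for dissipative PDEs

### 4.1 Problem setting

Fix an injective $C^1$ semiflow, an infinite-dimensional probability measure $\mu$, and an initial distribution $\mathcal P_0\ll\mu$. Thus $\mathcal P_0$ may be $\mu$ itself, a conditioning of $\mu$ on an event, or a posterior with a density relative to the prior $\mu$. Set

$$\mathcal P_t=(S_t)_\#(\mathcal P_0|_{O_t}).$$

If solutions are almost surely global, these are probability measures, and their mutual singularity is equivalent to (1).

### 4.2 Singularity at all pairs of times

**Theorem 4.1.** *In this setting, assume one of the following.*

*(a) $\mu$ is $\kappa$-concave, and $DS_\delta(x)$ is compact for all $\delta>0$ and $x\in O_\delta$.*

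*(b) $\mu$ is Gaussian, and $\chi(DS_\delta(x))<1$ for all $\delta>0$ and $x\in O_\delta$.*

*Then $\mathcal P_t$ and $\mathcal P_{t+\delta}$ are mutually singular for every $t\ge0$ and every $\delta>0$.*

*Proof sketch.* Cover mass $1-a$ optimally by balls of radius $r$. On a compact set, $S_\delta$ maps this cover into a bounded multiple of that many balls of radius $qr$, where $q<1$. At suitable scales, these are too few to cover mass $a$. Letting $a\to0$ gives $\mathcal P_0\perp\mathcal P_\delta$, and injectivity transports this to later times. Appendices A.1 and A.2 contain the full proof.

The hypotheses hold for two standard classes of equations.

**Proposition 4.2.** *Let $A$ be a strictly positive self-adjoint operator with compact resolvent on a separable Hilbert space $H$, and let $F\in C^1(D(A^{1/2}),H)$.*

*(i) The equation $u'+Au=F(u)$ generates an injective $C^1$ semiflow on $D(A^{1/2})$. For $t>0$, it is jointly $C^1$ in $(t,x)$ and $DS_t(x)$ is compact.*

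*(ii) Suppose $\gamma>0$ and every $DF(u)$ is compact. In the variables $(u,u'+\gamma u)$, the equation $u''+2\gamma u'+Au=F(u)$ generates an injective $C^1$ semiflow on $D(A^{1/2})\times H$ with $\chi(DS_t(x))\le e^{-\gamma t}$.*

These are classical facts, which we verify in Appendix A.3. Taking $H=H^{-1}(0,1)$, $A=-\Delta$ and $F=0$ recovers the theorem of [21].

### 4.3 Recovering the time from one snapshot

In Theorem 4.1, the separating set depends on the pair of times. We can separate all times at once if, for some $c>0$ and some sequence $r_i\to0$,

$$\sup_x\mu(B(x,r_i))\le\exp\big(-c\log^2(1/r_i)\big).\tag{2}$$

For example, let $\mu$ be Gaussian on a Hilbert space, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Projection onto the first $n$ eigenvectors gives $\mu(B(x,r))\le(r/\sqrt{\lambda_n})^n$. If $\lambda_n\ge e^{-2Cn}$ infinitely often, the radii $e^{-(C+1)n}$ give (2). This includes all polynomially decaying spectra, and in particular the one in [21].

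**Theorem 4.3.** *Assume case (a) of Theorem 4.1 and condition (2). Suppose $(t,x)\mapsto S_tx$ is $C^1$ for $0<t<T(x)$. Then there is a Borel function $\tau:\mathcal U\to[0,\infty)$ such that, for $\mu$-almost every $x$,*

$$\tau(S_tx)=t\qquad\text{for all }0\le t<T(x).$$

*Proof sketch.* Covering an interval of times costs an extra factor of order $1/r$, which (2) absorbs. This yields a set of full measure that no trajectory visits twice. See Appendix A.2.

### 4.4 Consequences for coverage

Singularity rules out likelihood weights and TV corrections. We now show that it limits every method that treats the dynamics as unknown.

Suppose $T\equiv\infty$, and fix $\delta>0$ and integers $n,k\ge1$. Let $\mathcal G$ consist of the smooth rank-one perturbations

$$G(x)=S_\delta x+\psi(\pi x)\,v,$$

where $v\in\mathcal U$, $\pi:\mathcal U\to\mathbb R^p$ is continuous and linear for some $p$, and $\psi\in C_c^\infty(\mathbb R^p)$.

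Under $G$, generate $n+1$ independent trajectories by $u^0\sim\mathcal P_0$ and $u^{j+1}=G(u^j)$. The last one is the test trajectory. A method observes all of them through step $k$ and returns a set $\mathcal C\subset\mathcal U$, with jointly measurable membership. It may be randomized and may know $\mathcal P_0$.

**Theorem 4.4.** *Under the hypotheses of Theorem 4.1, suppose that $\mathbb P_G(u^{k+1}_{\rm test}\in\mathcal C)\ge1-\alpha$ for all $G\in\mathcal G$. Then, under the unperturbed dynamics $S_\delta$,*

$$\mathbb P(u^{k+1}_{\rm test}+v\in\mathcal C)\ge1-\alpha\qquad\text{for every }v\in\mathcal U.$$

*In particular, for each nonzero $\ell\in\mathcal U^*$, the set $\ell(\mathcal C)$ is unbounded on an event of probability at least $1-\alpha$.*

*Proof sketch.* Singularity lets us change the dynamics at step $k$ while leaving the earlier steps unchanged with high probability. See Appendix A.4.

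The bound is attained by returning $\mathcal U$ with probability $1-\alpha$ and the empty set otherwise.

### 4.5 Rate on a grid

For a pure drift, spatial correlation can keep the TV distance away from $1$ under grid refinement [21]. Under diffusion, no choice of nondegenerate covariance does so.

**Proposition 4.5.** *Let $g$ be a forward complete $C^1$ vector field on $\mathbb R^p$ with $\operatorname{div}g\le-D$. Let $\mathcal P_t$ be the law at time $t$ of the solution of $\mathbf u'=g(\mathbf u)$, started from any log-concave density. If $D\delta>p$, then*

$$1-d_{\rm TV}(\mathcal P_t,\mathcal P_{t+\delta})\le(eD\delta/p)^p\,e^{-D\delta}\qquad\text{for all }t\ge0.$$

*Proof sketch.* The flow contracts volume by $e^{-D\delta}$, and a log-concave density has little mass where it is that far below its supremum. See Appendix A.5.

Consider centered differences for $\partial_tu=\partial_{xx}u+f(u)$ on $(0,1)$, with Dirichlet conditions, $p$ interior points and $f'\le c_f$. Here $D=2p(p+1)^2-c_fp$. For fixed $\delta$, the overlap is therefore at most $\exp(-(2+o(1))\delta p^3)$. This exponent is attained for $f=0$ and standard normal data (Appendix A.5).

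## 5 Examples

**Equations covered.** Work on the torus $\mathbb T^d$ with $D(A^{1/2})=H^s$ and $s>d/2$, so that polynomial maps are smooth on $H^s$.

| Equation | $A$ | $H$ | Case of Theorem 4.1 |
|---|---|---|---|
| Polynomial reaction–diffusion, viscous Burgers | $I-\Delta$ | $H^{s-1}$ | (a) |
| Navier–Stokes (strong solutions, divergence-free spaces) | $I-\Delta$ | $H^{s-1}$ | (a) |
| Kuramoto–Sivashinsky, Cahn–Hilliard | $I+\Delta^2$ | $H^{s-2}$ | (a) |
| Damped waves with polynomial nonlinearity | $I-\Delta$ | $H^{s-1}$ | (b) |

**Sharpness.**

1. *Infinite dimension is necessary.* For the Dirichlet heat equation with $u_0=\xi\sin(\pi x)$ and $\xi$ standard normal, all $\mathcal P_t$ are equivalent.
2. *Arbitrary initial laws cannot be allowed.* For a global semiflow and any law $\nu$, take $\mathcal P_0=\int_0^\infty e^{-s}(S_s)_\#\nu\,ds$. Then $\mathcal P_\delta\le e^\delta\mathcal P_0$, so the TV distance is at most $1-e^{-\delta}$.
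3. *Case (b) fails at $\chi=1$.* The undamped linear wave equation rotates each mode in energy coordinates. It preserves every product of centered isotropic Gaussian laws on these planes with summable variances.
4. *Case (a) fails without compactness, even when $\chi<1$.* For $u'=-\gamma u$, the value $\chi(DS_\delta)=e^{-\gamma\delta}$ can be arbitrarily small. Take the Cauchy field $u_0=X/|\xi|$, with $X$ centered Gaussian and independent of $\xi$. The laws of $e^{\gamma t}|\xi|$ are equivalent for all $t$, and hence so are the $\mathcal P_t$.

## 6 Limitations

The passage from $t=0$ to later times uses autonomy and backward uniqueness. We do not know whether case (b) extends to all log-concave laws, or whether Theorem 4.3 needs (2). The perturbations in Theorem 4.4 need not be solution maps of local PDEs. Methods that assume a narrower model class can therefore still give finite bands.

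## 7 Discussion

The singularity found in [21] is a general consequence of dissipation. It persists under nonlinearity, heavy tails and arbitrary spatial correlation, and for Gaussian data it requires only damping. In these settings, informative coverage beyond the observed horizon must rest on additional knowledge of the dynamics.

## Appendix A: Proofs

Fix functionals $\ell_1,\ell_2,\ldots\in\mathcal U^*$ that separate points, and write $\pi_p=(\ell_1,\ldots,\ell_p)$. We use the following published results.

- **Densities [7].** A $\kappa$-concave probability on $\mathbb R^p$ whose support affinely spans $\mathbb R^p$ is absolutely continuous.
- **Dilation [12, Corollary 2(i), with $t=2m+1$].** Let $\nu$ be a $\kappa$-concave probability on $\mathbb R^p$, let $L$ be compact and convex with $\nu(L)\ge a\in(0,1)$, and let $m>0$. Then
$$1-\nu\big(L+m(L-L)\big)\le\big[1+(m+1)\big((1-a)^\kappa-1\big)\big]^{1/\kappa}.\tag{3}$$
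- **Reverse hypercontractivity [8]; see also [18].** Let $X,X'$ be independent with the same centered Gaussian law $\nu$ on $\mathbb R^p$. For Borel $E,E'$ and $0<\rho<1$,
$$\mathbb P\big(X\in E',\ \rho X+\sqrt{1-\rho^2}\,X'\in E\big)\ge\big(\nu(E)\nu(E')\big)^{1/(1-\rho)}.\tag{4}$$
- **Lusin–Souslin [14, §15.A].** A continuous injection from a Borel subset of a Polish space into a Polish space has Borel image and Borel inverse.

Both inequalities extend to $\mathcal U$. For (3), apply it to $\pi_pL$ and use that $\pi_p^{-1}(\pi_pK)$ decreases to $K$ for every compact $K$. For (4), expand $X$ as a series with independent standard normal coefficients, and approximate both sets in measure by sets depending on finitely many coefficients.

### A.1 Covering numbers of the initial law

For $a\in(0,1)$, let $N_a(r)$ be the least number of balls of radius $r$ whose union has $\mu$-measure at least $a$. It is finite by separability, and nonincreasing in $r$.

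**Lemma A.1.** *If $\mu$ is $\kappa$-concave and infinite-dimensional, then $\log N_a(r)/\log(1/r)\to\infty$ as $r\to0$.*

*Proof.* Fix $p$ and choose $p+1$ affinely independent points in the support of $\mu$. By Hahn–Banach, some continuous linear $\pi:\mathcal U\to\mathbb R^p$ keeps them affinely independent. Then $\pi_\#\mu$ is absolutely continuous, so sets of $\pi_\#\mu$-measure at least $a$ have volume bounded below by a positive constant. The image of an $r$-ball has volume at most $Cr^p$. Hence $N_a(r)\ge c_pr^{-p}$, and $p$ is arbitrary. ∎

**Lemma A.2.** *If $\mu$ is Gaussian and $a,b,\rho\in(0,1)$, then $N_b(r/\rho)\le N_a(r)/\theta$ for all $r>0$, where $\theta=(a(1-b))^{1/(1-\rho)}$.*

*Proof.* By translation, we may assume $\mu$ is centered. Let $E$ be a union of $N_a(r)$ balls of radius $r$ with $\mu(E)\ge a$. If $\mu(E')>1-b$, then (4) and Fubini's theorem give $z\in\mathcal U$ with

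$$\mu\big(E'\cap\rho^{-1}(E-z)\big)\ge\theta.$$

Apply this repeatedly, with $E'$ the set not yet covered. After at most $1/\theta$ steps, mass $b$ is covered. Each step uses $N_a(r)$ balls of radius $r/\rho$. ∎

For general $\kappa$-concave laws, we pass through convex sets. Call a set *$r$-separated* if its pairwise distances exceed $r$, and let $M(L,r)$ be the largest size of an $r$-separated subset of $L$. Define

$$Z_a(r)=\min\{M(L,r):\ L\text{ compact and convex},\ \mu(L)\ge a\}.$$

This is finite, because $\mu$ is tight and closed convex hulls of compact sets are compact. It is also nonincreasing in $r$.

**Lemma A.3.** *Let $\mu$ be $\kappa$-concave and $a,b\in(0,1)$. There is $\Lambda=\Lambda(a,b,\kappa)\ge8$ such that, for all $r>0$,*

$$N_a(r)\le Z_a(r),\qquad Z_{a/2}(4r)\le\frac2aN_a(r),\tag{5}$$

$$Z_b(\Lambda r)\,Z_a(\Lambda r)\le Z_a(r)^2.\tag{6}$$

*Proof.* The $r$-balls around a maximal $r$-separated subset of $L$ cover $L$. This gives the first inequality in (5).

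**From a cover to a convex set.** Take $N=N_a(r)$ balls of radius $r$ covering mass at least $a$, and discard those of mass less than $a/(2N)$. The remaining balls cover mass greater than $a/2$. They lie in

$$L_0=\{x:\ \mu(B(x,2r))\ge a/(2N)\}.$$

This set is closed, since the mass of a closed ball is upper semicontinuous in its center. It is also convex, because $\kappa$-concavity and inner regularity give

$$\mu\big(B(\lambda x+(1-\lambda)y,2r)\big)\ge\min\{\mu(B(x,2r)),\mu(B(y,2r))\}.$$

The $2r$-balls around a $4r$-separated subset of $L_0$ are disjoint, so $M(L_0,4r)\le2N/a$. Choose a compact subset of $L_0$ with mass at least $a/2$. Its closed convex hull lies in $L_0$, which proves the second inequality in (5).

**Packing a difference set.** We claim that every nonempty compact convex $L$ satisfies

$$M(L-L,8r)\,M(L,4r)\le M(L,r)^2.\tag{7}$$

Let $V\subset L-L$ be $8r$-separated and $W\subset L$ be $4r$-separated. Write each $v\in V$ as $y_v-z_v$ with $y_v,z_v\in L$. Let $\varphi$ map $L$ to a maximal $r$-separated subset, with $\|\varphi(x)-x\|\le r$. By convexity, the map

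$$(v,w)\longmapsto\Big(\varphi\big(\tfrac{w+y_v}2\big),\ \varphi\big(\tfrac{w+z_v}2\big)\Big)$$

is defined on $V\times W$. If $(v,w)$ and $(v',w')$ have the same image, then

$$\|(w-w')+(y_v-y_{v'})\|\le4r,\qquad\|(w-w')+(z_v-z_{v'})\|\le4r.$$

Subtracting the two vectors gives $\|v-v'\|\le8r$, so $v=v'$. Then $\|w-w'\|\le4r$, so $w=w'$. The map is injective, which proves (7).

**Raising the mass.** Choose $m>0$ so that the right side of (3) is at most $1-b$, and put $\Lambda=8(m+1)$. Let $L$ attain $Z_a(r)$. The compact convex set $L+m(L-L)$ has mass at least $b$ and lies in a translate of $(m+1)(L-L)$. Hence $Z_b(\Lambda r)\le M(L-L,8r)$. Also $Z_a(\Lambda r)\le M(L,4r)$. Now (7) gives (6). ∎

The next lemma is the main estimate.

**Lemma A.4.** *Let $\mu$ be infinite-dimensional and $a,b\in(0,1)$. Then*

$$\limsup_{r\to0}\ r^\sigma\,\frac{N_a(qr)}{N_b(r)}=\infty\tag{8}$$

*holds in each of the following cases:*

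*(i) with $\sigma=0$ and some $q\in(0,1)$, if $\mu$ is $\kappa$-concave;*

*(ii) with $\sigma=0$ and every $q\in(0,1)$, if $\mu$ is Gaussian;*

*(iii) with $\sigma=1$ and some $q\in(0,1)$, if $\mu$ is $\kappa$-concave and satisfies (2).*

*Proof.* **Case (ii).** Suppose (8) fails, and put $\rho=\sqrt q$. For small $r$, Lemma A.2 gives

$$N_a(\rho^2r)\le CN_b(r)\le C'N_a(\rho r).$$

Iteration yields $\log N_a(\rho^j)=O(j)$, contrary to Lemma A.1.

**Cases (i) and (iii).** Take $\Lambda=\Lambda(a/2,b,\kappa)$ and set $h_j=\log Z_{a/2}(\Lambda^{-j})$. This sequence is nonnegative and nondecreasing. Fix an integer $k\ge2$, put $q=\Lambda^{-k-1}/4$, and suppose (8) fails.

For large $j$ and $r=\Lambda^{1-j}$, inequalities (5) and (6) give

$$e^{h_{j+k}}\le\frac2aN_a(qr)\le Cr^{-\sigma}N_b(r)\le Cr^{-\sigma}Z_b(r)\le C\Lambda^{\sigma j}e^{2h_j-h_{j-1}}.$$

Thus, for all $j\ge j_0$,

$$h_{j+k}-h_j\le h_j-h_{j-1}+\sigma j\log\Lambda+\log C.$$

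Sum over $j_0\le j\le J$. The left side becomes

$$\sum_{i=1}^kh_{J+i}-\sum_{i=0}^{k-1}h_{j_0+i}\ \ge\ kh_J-O(1).$$

The differences on the right sum to at most $h_J$. Therefore

$$(k-1)h_J\le\tfrac12\sigma J^2\log\Lambda+O(J).\tag{9}$$

In case (i), take $k=2$. Then $\log N_{a/2}(\Lambda^{-J})\le h_J=O(J)$, contrary to Lemma A.1.

In case (iii), choose $J$ with $\Lambda^{-J}\le r_i<\Lambda^{1-J}$. By (2), for infinitely many $J$,

$$h_J\ge\log N_{a/2}(r_i)\ge\log(a/2)+c(J-1)^2\log^2\Lambda.$$

This contradicts (9) if $k$ is chosen with $(k-1)c\log\Lambda>1/2$. ∎

### A.2 Proofs of Theorems 4.1 and 4.3

**Lemma A.5** (cf. [16, 17]). *Let $\Phi$ be a $C^1$ map from an open subset of a Banach space into $\mathcal U$. Suppose $\chi(D\Phi)<q$ on a compact subset $K$ of its domain. Then there are $C_K,r_0>0$ such that, for all $z$ and all $r\le r_0$, the set $\Phi(K\cap B(z,r))$ is covered by at most $C_K$ balls of radius $qr$.*

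*Proof.* For $x\in K$, cover $D\Phi(x)B(0,1)$ by $C_x$ balls of radius $q_x<q$. Choose $\rho_x>0$ so that $B(x,3\rho_x)$ lies in the domain and $\|D\Phi-D\Phi(x)\|\le q-q_x$ on it. Cover $K$ by finitely many $B(x_i,\rho_{x_i})$, and set $r_0=\min_i\rho_{x_i}$ and $C_K=\max_iC_{x_i}$.

A ball $B(z,r)$ with $r\le r_0$ that meets $K$ lies in some $B(x_i,3\rho_{x_i})$. For $y\in B(z,r)$, the mean value inequality gives

$$\|\Phi(y)-\Phi(z)-D\Phi(x_i)(y-z)\|\le(q-q_{x_i})r.$$

The points $\Phi(z)+D\Phi(x_i)(y-z)$ lie in $C_{x_i}$ balls of radius $q_{x_i}r$. Enlarge these balls to radius $qr$. ∎

**Lemma A.6.** *Let $I=[\delta_0,\delta_1]\subset(0,\infty)$. Assume the hypotheses of Theorem 4.1 if $\delta_0=\delta_1$, and those of Theorem 4.3 otherwise. Then there is a Borel set $W_I$ with $\mu(W_I)=1$ such that*

$$S_sx\notin W_I\qquad\text{for all }x\in W_I\cap O_{\delta_1},\ s\in I.$$

*Proof.* Write $S_I(Y)=\{S_sx:s\in I,\ x\in Y\}$. Fix a compact $K\subset O_{\delta_1}$ and $a\in(0,1)$. We first construct a closed set $E$ with

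$$\mu(E)\ge1-a,\qquad\mu\big(S_I(K\cap E)\big)<a.\tag{10}$$

**A single time.** In case (a), take $q$ from Lemma A.4(i) with $b=1-a$. In case (b), continuity and compactness give $q<1$ with $\chi(DS_{\delta_1})<q$ on $K$, and Lemma A.4(ii) applies. In both cases, Lemma A.5 provides $C_K$ and $r_0$ for $\Phi=S_{\delta_1}$. By (8), we can choose $r\le r_0$ with

$$C_KN_{1-a}(r)<N_a(qr).$$

Let $E$ be a union of $N_{1-a}(r)$ balls of radius $r$ with mass at least $1-a$. The compact set $S_I(K\cap E)$ is covered by fewer than $N_a(qr)$ balls of radius $qr$. By the definition of $N_a$, its mass is less than $a$.

**An interval of times.** Equip $\mathbb R\times\mathcal U$ with the maximum norm, and let $\Phi(s,x)=S_sx$. Its derivative is compact, since the time variable contributes rank at most one. Take $q$ from Lemma A.4(iii) with $b=1-a$, and apply Lemma A.5 on $I\times K$. Each set $I\times B(z,r)$ is covered by at most $1+|I|/r$ balls of radius $r$. By (8), we can choose $r\le r_0$ with

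$$C_K(1+|I|/r)N_{1-a}(r)<N_a(qr).$$

The same construction of $E$ gives (10).

**Passing to full measure.** Let $E_j$ satisfy (10) with $a=2^{-j}$, and put $K_n=K\cap\bigcap_{j\ge n}E_j$. Then $K_n$ is compact, $\mu(S_I(K_n))=0$, and $\mu(K\setminus K_n)\le2^{1-n}$.

Exhaust $O_{\delta_1}$ up to a null set by countably many compact sets $K$. The union $Y$ of all the resulting $K_n$ satisfies $\mu(O_{\delta_1}\setminus Y)=0$. Its image $S_I(Y)$ is a countable union of compact null sets. The set

$$W_I=\mathcal U\setminus\big((O_{\delta_1}\setminus Y)\cup S_I(Y)\big)$$

has the required properties. ∎

*Proof of Theorem 4.1.* Let $W=W_{\{\delta\}}$, so that $\mathcal P_0(W)=1$. The measures $\mathcal P_t$ and $\mathcal P_{t+\delta}$ are carried by $S_t(W\cap O_t)$ and $S_{t+\delta}(W\cap O_{t+\delta})$, respectively. Both sets are Borel by Lusin–Souslin.

If they met, there would be $x,y\in W$ with $S_ty=S_t(S_\delta x)$. Injectivity would give $S_\delta x=y\in W$, contrary to Lemma A.6. ∎

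*Proof of Theorem 4.3.* Let $W$ be the intersection of the $W_I$ over all compact intervals $I\subset(0,\infty)$ with rational endpoints. Then $\mu(W)=1$. If $x\in W$ and $0<\delta<T(x)$, some such interval contains $\delta$ and has right endpoint below $T(x)$. Hence $S_\delta x\notin W$.

As in the previous proof, it follows that $(t,x)\mapsto S_tx$ is injective on the Borel set $\{(t,x):x\in W,\ 0\le t<T(x)\}$. By Lusin–Souslin, its image and inverse are Borel. Let $\tau$ be the first coordinate of the inverse on the image, and zero elsewhere. ∎

### A.3 Proof of Proposition 4.2

Write $|\cdot|$ for the norm of $H$, and $\|u\|=|A^{1/2}u|$.

**Parabolic equations: compactness.** By [13, §§3.3–3.5], the equation generates a semiflow that is jointly $C^1$ for positive times. At those times, solutions are continuous in $D(A)$ and $C^1$ in $H$. The derivative $v(t)=DS_t(x)v_0$ satisfies

$$v(t)=e^{-tA}v_0+\int_0^te^{-(t-s)A}DF(S_sx)v(s)\,ds.$$

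Fix $0<t<T(x)$. The bound $\|A^\theta e^{-sA}\|_{H\to H}\le C_\theta s^{-\theta}$ and the singular Gronwall inequality give $\sup_{s\le t}\|v(s)\|\le C\|v_0\|$. Substituting this back,

$$|A^{3/4}v(t)|\le C\Big(t^{-1/4}+\int_0^t(t-s)^{-3/4}ds\Big)\|v_0\|.$$

Since $D(A^{3/4})$ embeds compactly in $D(A^{1/2})$, the derivative is compact.

**Parabolic equations: injectivity.** We use the Dirichlet quotient argument of [3]. Let $w$ be the difference of two solutions, with $w(0)\ne0$, and suppose it first vanishes at $t_*$. The segments joining the two solutions up to time $t_*$ form a compact set, on which $DF$ is bounded. Thus $w'+Aw=g$ with $|g|\le C\|w\|$.

On $(0,t_*)$, put $Q=\|w\|^2/|w|^2$. Since $Aw-Qw$ is orthogonal to $w$,

$$Q'=\frac{2\langle g,Aw-Qw\rangle-2|Aw-Qw|^2}{|w|^2}\le\frac{|g|^2}{2|w|^2}\le\frac{C^2}2Q.$$

Hence $Q$ is bounded on $[t_*/2,t_*)$. On that interval, $(\log|w|)'\ge-Q-C\sqrt Q$ is bounded below. This contradicts $w(t_*)=0$.

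**Damped waves.** With $v=u'+\gamma u$ and $z=(u,v)$, the equation becomes

$$z'=(J-\gamma)z+\Gamma(z),\qquad J(u,v)=(v,-Au),\quad\Gamma(u,v)=(0,\gamma^2u+F(u)).$$

The operator $J$ generates a unitary group on $D(A^{1/2})\times H$, and $\Gamma$ is $C^1$ with compact derivative. The contraction principle for Duhamel's formula gives unique local solutions in both time directions, with $C^1$ dependence on the data. The semiflow is therefore injective and $C^1$. Its derivative satisfies

$$DS_t(z)\zeta=e^{-\gamma t}e^{tJ}\zeta+\int_0^te^{(t-s)(J-\gamma)}D\Gamma(S_sz)\,DS_s(z)\zeta\,ds.$$

The operators $DS_s(z)$ are uniformly bounded for $s\le t$, and the compact operators $D\Gamma(S_sz)$ depend on $s$ continuously in norm. For $\zeta$ in the unit ball, the integrand thus ranges in a fixed compact set. The integral defines a compact operator, so $\chi(DS_t(z))\le e^{-\gamma t}$. ∎

### A.4 Proof of Theorem 4.4

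By Theorem 4.1, some Borel set $E$ satisfies $\mathcal P_{k\delta}(E)=1$ and $\mathcal P_{j\delta}(E)=0$ for $0\le j<k$. Given $\varepsilon>0$, inner regularity provides a compact $K$ with $\mathcal P_0(K)\ge1-\varepsilon$ such that

$$K'=\bigcup_{j<k}S_{j\delta}K\subset\mathcal U\setminus E,\qquad K''=S_{k\delta}K\subset E.$$

The compact set $K''-K'$ does not contain $0$, so it is covered by finitely many of the open sets $\{\ell_i\ne0\}$. Hence $\pi_pK'$ and $\pi_pK''$ are disjoint for some $p$. Choose $\psi\in C_c^\infty(\mathbb R^p)$ equal to $0$ on the first set and $1$ on the second. Let $G=S_\delta+\psi(\pi_p\,\cdot)\,v$.

Run $G$ and $S_\delta$ with the same initial states and the same randomization. With probability at least $1-(n+1)\varepsilon$, all initial states lie in $K$. On this event, the observations and the output $\mathcal C$ agree in the two experiments, while the test target under $G$ is shifted by $v$. Validity under $G$ gives

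$$\mathbb P_{S_\delta}(u^{k+1}_{\rm test}+v\in\mathcal C)\ge1-\alpha-(n+1)\varepsilon.$$

Letting $\varepsilon\to0$ proves the first claim.

For the second, choose $v$ with $\ell(v)=1$. By the reverse Fatou lemma, with probability at least $1-\alpha$, the set $\mathcal C$ contains $u^{k+1}_{\rm test}+iv$ for infinitely many $i\in\mathbb N$. ∎

### A.5 Proof of Proposition 4.5

The flow $S_t$ is a diffeomorphism onto an open set, so it preserves TV distance. We may therefore take $t=0$. Let $\varrho$ be the initial density. Liouville's formula gives $0<\det DS_\delta\le e^{-D\delta}$, and a change of variables gives

$$1-d_{\rm TV}(\mathcal P_0,\mathcal P_\delta)=\int\min\{\varrho(x),\ \varrho(S_\delta x)\det DS_\delta(x)\}\,dx.\tag{11}$$

We use a standard estimate for log-concave densities (cf. [4]). For $0<\beta<1$, integrate $\varrho(x)^\beta\varrho(y)^{1-\beta}\le\varrho(\beta x+(1-\beta)y)$ over $x$ and take the supremum over $y$. This yields

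$$(\sup\varrho)^{1-\beta}\int\varrho^\beta\le\beta^{-p}.$$

Since $\min\{s,s'\}\le s^\beta(s')^{1-\beta}$, the integral in (11) is at most $\beta^{-p}e^{-(1-\beta)D\delta}$. Taking $\beta=p/(D\delta)$ proves the proposition.

For sharpness, consider the discrete heat equation with $\varrho$ standard normal. Then $\det DS_\delta=e^{-2\delta p(p+1)^2}$. The flow decreases the Euclidean norm, so $\varrho(S_\delta x)\ge\varrho(x)$. Hence (11) is at least $e^{-2\delta p(p+1)^2}$. ∎
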